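\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\obj}{obj}
\DeclareMathOperator{\OP}{\mathsf{OP}}
\DeclareMathOperator{\poly}{poly}
\newcommand{\awae}[1]{\mathsf{awae}_{\alpha,g}^{#1}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\sz}{\mathsf{size}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\XA}{X_{\mathbb A}}
\newcommand{\XT}{X_{\mathbb T}}
\newcommand{\XS}{X_{\mathbb S}}
\newcommand{\DA}{D_{\mathbb A}}
\newcommand{\llrr}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\vv}[1]{\left\langle#1\right\rangle}
\newcommand{\ourparagraph}[1]{\smallskip\noindent{\bf #1.}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
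\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{method}{Method}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large\bf Sharp Bounds and Global Optimisation for the\\ Accuracy-Privacy Trade-Off in Secure Multi-Party Computations}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The output of a secure computation carries information about its private inputs. Ah-Fat and Huth proposed to limit this leakage by distorting the output by at most $\Delta$. They bounded the privacy gain by the entropy of the noise, and searched for the best additive noise with a heuristic for non-convex optimisation.
We strengthen both parts of their work.
We first prove a sharp inequality that has their upper bound as a special case. It implies that uniform noise is within one bit of every randomisation of the same distortion, for all functions, priors, gain functions and entropy orders $\alpha$.
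We then give, for each fixed order $\alpha>1$, a deterministic algorithm that finds additive noise within $\epsilon$ bits of the global optimum, in time $(2\Delta+1)^{O(\epsilon^{-2}\log(2/\epsilon))}$ times a polynomial in the size of the instance.
Finally, we show that for no such order can the time be made polynomial in $1/\epsilon$ unless $\mathrm{P}=\mathrm{NP}$, and that for min-entropy the exponent must depend on $\epsilon$ unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{abstract}

\section{Introduction}

We consider parties who each hold a private integer and who wish to learn the value of a public function $f$ of these integers. Secure Multi-Party Computation (SMC) \cite{yao} lets them do so without disclosing anything beyond that value. The value itself may be revealing, however, and how much it reveals depends on the inputs that the attackers have submitted \cite{ah17}.

Ah-Fat and Huth \cite{ah18} measure the remaining uncertainty by a conditional $(\alpha,g)$-entropy, which covers the Shannon, R\'enyi, min- and $g$-entropies. They increase it by randomising the output with a secret \emph{virtual input} $\Phi$. Their results are of two kinds.
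\begin{itemize}
\item The privacy gain is non-negative, and for so-called close approximations it is at most the R\'enyi entropy $\HH_\alpha(\Phi)$ \cite[Theorems 1 and 2]{ah18}.
\item The problem $\OP_{\alpha,g}(\Delta)$ of choosing the best additive noise in $\{-\Delta,\dots,\Delta\}$ can be approximated arbitrarily well by smooth problems \cite[Theorems 3 and 4]{ah18}.
\end{itemize}
The former results only place the best gain somewhere between $0$ and $\log(2\Delta+1)$. The smooth problems of the latter are still non-convex. They are handed to a local solver with random restarts, so the resulting accuracy guarantee is conditional on that solver reaching a global optimum.

This paper addresses both limitations. Specifically:
\begin{enumerate}
\item We extend the upper bound to a family of sharp inequalities indexed by a resolution $R$ (Theorem~\ref{thm:bound}). The case $R=1$ is Theorem 2 of \cite{ah18}.
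\item We deduce from the case $R=2\Delta+1$ that the best gain exceeds the gain of uniform noise by less than one bit, even if non-additive randomisations are allowed (Corollary~\ref{cor:onebit}).
\item We solve $\OP_{\alpha,g}(\Delta)$ globally, to any fixed accuracy and in polynomial time, for $1<\alpha\le\infty$ (Theorem~\ref{thm:ptas}). The function, the priors, the gain function and the number of possible attackers' inputs are arbitrary.
\item We prove that inverse-polynomial accuracy is NP-hard for each of these orders, even when the secret is one uniform bit (Theorem~\ref{thm:np}). For min-entropy, we also show that the degree of the running time has to grow with the accuracy, unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:w1}).
\end{enumerate}
The algorithm depends on the inequality. Applied at a suitable resolution, Theorem~\ref{thm:bound} estimates all the vulnerabilities of the unknown optimal noise up to a factor that depends on the accuracy alone. A number of samples from that noise which is independent of the instance is then enough to steer a sequence of convex programs to a nearly optimal solution, and all possible samples can be enumerated.

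\ourparagraph{Outline of Paper}
Section~\ref{sec:related} compares our results with the literature. Sections~\ref{sec:background} and~\ref{sec:model} fix the entropies and the model. The bounds on the privacy gain are proved in Section~\ref{sec:theory}. The algorithm and the hardness results occupy Section~\ref{sec:optimal}. Open questions are collected in Section~\ref{sec:discussion}, and we conclude in Section~\ref{sec:conclusion}.

\section{Related Works}\label{sec:related}

\paragraph{Information flow in SMC}
The model, the entropies and the optimisation problem studied here are due to Ah-Fat and Huth \cite{ah17,ah18}. In later work \cite{ah20}, they consider more general randomisations of bounded distortion, and compute optimal ones in linearithmic time for a class of functions that they call sparse. Our results need no assumption on the function. To our knowledge, neither an approximation scheme nor a hardness result was known for $\OP_{\alpha,g}(\Delta)$.

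\paragraph{Design of channels and noise}
Khouzani and Malacaria \cite{km} show that minimising leakage over channels is a convex problem for a broad class of entropies. This reasoning applies to $\OP_{\alpha,g}(\Delta)$ when $\alpha\le1$ or when the attackers' input is known in advance, and we claim no novelty for the convexity of these cases. Liao et al.\ \cite{liao} study optimal mechanisms for $\alpha$-leakage and maximal $\alpha$-leakage under hard distortion constraints. Uniform noise is known to be optimal for maximal leakage under moment constraints \cite{ieg,paa2}, and P\"a\"akk\"onen \cite{paa1} finds the optimal integer noise under such a constraint for a uniform secret on an interval and for a biased bit. These results on additive noise concern the worst prior or particular priors, whereas we compare uniform noise with the best randomisation for each individual instance. The closest precedent for such a comparison is Ziv's theorem on the entropy of dithered quantisation \cite{ziv}. We borrow its idea of conditioning on the output of the competitor.

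\paragraph{Non-convex optimisation}
For $\alpha>1$, our problem is to minimise a weighted geometric mean of convex functions, with one factor for each input of the attackers. Minimising a product of linear functions over a polytope is NP-hard \cite{matsui}, and approximation schemes exist when the number of factors is fixed \cite{ms}. Neither result settles our problem: our number of factors is unbounded, and our factors are all invariant under translations of the noise. The privacy funnel, recently shown to be NP-hard \cite{bv}, is a different problem, in which utility is a mutual information. Our algorithm uses four established ideas: replacing a product by parametrised sums \cite{kk}, multiplicative weights \cite{ahk}, prediction by a running mean under logarithmic loss \cite{aw}, and enumerating small samples from an unknown optimal distribution \cite{lmm}.

\section{Background and Notations}\label{sec:background}

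\ourparagraph{Notations}
An \emph{interval} is a set $\llrr{i}{j}$ of consecutive integers, and its \emph{length} is its cardinality. The set of distributions on $D$ is $\Omega(D)$. The uniform distribution on an interval $J$ is $U_J$, and $U_R$ abbreviates $U_{\llrr{0}{R-1}}$, so that $U_1$ is the point mass at $0$. Functions on subsets of $\Z$ are extended by zero, and $*$ is convolution. We write $\vv{x_i}_i$ for a vector and $x\cdot y$ for an inner product. The logarithms $\log$ and $\ln$ are binary and natural, respectively. For an order $\alpha\in\,]0,\infty]$ we write $\norm{\cdot}$ for $\norm{\cdot}_\alpha$ and set
\[
\theta=1-1/\alpha .
\]
For $1<\alpha<\infty$ and non-negative vectors $b,b'$, we have
\begin{equation}\label{eq:norms}
\norm{b+b'}\le\norm b+\norm{b'},\qquad
\norm b^\alpha+\norm{b'}^\alpha\le\norm{b+b'}^\alpha,\qquad
\norm b+\norm{b'}\le2^\theta\norm{b+b'}.
\end{equation}
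The first inequality is Minkowski's, the second holds coordinate by coordinate, and the third follows from the second and the inequality of power means. All three are reversed for $0<\alpha<1$.

\ourparagraph{Generalised conditional entropy}
All random variables have finite range. A gain function $g(w,x)\in[0,1]$ rewards a guess $w$ from a finite set $\cW$ when the secret is $x$. We assume throughout that $\sum_wg(w,x)>0$ for all $x$, and call $g$ \emph{unitary} if these sums equal $1$. For $\alpha\ne1$, the $(\alpha,g)$-vulnerability and entropy of \cite{ah18} are
\[
\V_{\alpha,g}(X\mid Y)=\sum_y\Big\lVert\Big\langle\sum_xp(x,y)\,g(w,x)\Big\rangle_w\Big\rVert,
\qquad
\HH_{\alpha,g}(X\mid Y)=-\frac1\theta\log\V_{\alpha,g}(X\mid Y).
\]
This entropy is continuous at $\alpha=\infty$. For unitary $g$ it has a limit as $\alpha\to1$, which defines $\HH_{1,g}$ \cite[Lemma 1]{ah18}. Whenever $\alpha=1$, we assume that $g$ is unitary. The gain function $\id$, which is $1$ if $w=x$ and $0$ otherwise, gives Arimoto's conditional entropy \cite{arimoto}, and $\alpha=\infty$ gives the $g$-entropy \cite{alvim}. The R\'enyi entropy of $K$ is $\HH_\alpha(K)=-\theta^{-1}\log\norm{\vv{p(k)}_k}$, extended to $\alpha=1$ by continuity.

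\section{Information Flow for Randomised Computations}\label{sec:model}

We use the model of \cite{ah18}. The parties are divided into attackers, targets and spectators, whose inputs $\XA$, $\XT$ and $\XS$ are independent and have public priors. We write $a\in\DA$ for a value of $\XA$. The output $O=f(\XA,\XT,\XS)$ ranges over a finite set $D_O\subseteq\Z$.

An \emph{approximation} $f'$ of $f$ opens $O'=h(O,\Phi)$ instead of $O$, where the virtual input $\Phi$ has distribution $\pi$ and is independent of the other inputs. It is \emph{close} if every map $h(\cdot,\phi)$ is injective. It has \emph{distortion} at most $\Delta$ if $|h(o,\phi)-o|\le\Delta$ whenever $o\in D_O$ and $\pi(\phi)>0$. The \emph{additive} approximation $f^+$ has $h(o,\phi)=o+\phi$. The privacy of the targets against the input $a$ is
\[
\awae{f',\pi}(a)=\HH_{\alpha,g}(\XT\mid O',\XA=a).
\]
Without randomisation it is $\awae{f}(a)=\awae{f^+,U_1}(a)$.

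\begin{definition}[\cite{ah18}]
Let $\Delta$ be a positive integer, $I=\llrr{-\Delta}{\Delta}$ and $N=2\Delta+1$. The problem $\OP_{\alpha,g}(\Delta)$ is to maximise
\[
\obj_{\alpha,g}(\pi)=\sum_ap(a)\,\awae{f^+,\pi}(a)
\]
over $\pi\in\Omega(I)$. Its optimal value is $\omega_{\alpha,g}$.
\end{definition}

For a finitely supported function $\pi\ge0$ on $\Z$, let
\begin{equation}\label{eq:v}
A_a(o)=\Big\langle\sum_xp(\XT=x,O=o\mid a)\,g(w,x)\Big\rangle_w,
\qquad
v_a(\pi)=\sum_y\norm{(A_a*\pi)(y)} .
\end{equation}
Then $\awae{f^+,\pi}(a)=-\theta^{-1}\log v_a(\pi)$ for distributions $\pi$ and $\alpha\ne1$. The function $v_a$ is positively homogeneous, monotone, invariant under translations of $\pi$, and positive for $\pi\ne0$. For $\alpha>1$ it is also convex. A convolution with a distribution $\sigma$ is an average of translates, so
\begin{equation}\label{eq:conv}
v_a(\pi*\sigma)\le v_a(\pi)\qquad(\alpha>1).
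\end{equation}

\section{Theory of Virtual Input Randomisation}\label{sec:theory}

In a close approximation, $\Phi$ and $O'$ together determine $O$. We relax this in two ways: only a part of $\Phi$ is used, and $O$ is only determined up to an interval.

\begin{definition}
Let $R$ be a positive integer and let $K=K(\Phi)$ be a function of the virtual input. An approximation is \emph{$(R,K)$-close} if, for all $k$ and $z$, the set
\[
\{o\in D_O\mid h(o,\phi)=z\text{ for some $\phi$ with $\pi(\phi)>0$ and $K(\phi)=k$}\}
\]
is contained in an interval of length $R$.
\end{definition}

Close approximations are $(1,\Phi)$-close. Approximations of distortion at most $\Delta$ are $(N,K)$-close for constant $K$. The additive approximation is $(R,\lfloor\Phi/R\rfloor)$-close for every $R$.

For $e\in\,]0,1]$, define
\[
c_\alpha(e)=\frac1\theta\log\big(e+(1-e)2^\theta\big)\quad(\alpha\ne1),\qquad c_1(e)=1-e .
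\]
This is the logarithm of a weighted power mean of $1$ and $2$. Hence it is continuous in $\alpha$, lies in $[0,1[$, vanishes at $e=1$, and tends to $1$ as $e\to0$.

\begin{theorem}\label{thm:bound}
Let $\alpha\in\,]0,\infty]$ and let $f'$ be an $(R,K)$-close approximation of $f$. Then
\begin{equation}\label{eq:main}
\forall a\in\DA\colon\quad
\awae{f',\pi}(a)\le\awae{f^+,U_R}(a)+\HH_\alpha(K)+c_\alpha(1/R).
\end{equation}
For every $R$ and every distribution of $K$, there are an instance with $g=\id$ and an $(R,K)$-close approximation for which equality holds at all orders $\alpha$.
\end{theorem}

\begin{proof}
By continuity, it suffices to treat finite $\alpha\ne1$. Fix $a$. For $k$ of positive probability, let
\[
b_{k,z}(o)=\Pr[h(o,\Phi)=z\mid K=k]\;A_a(o),\qquad
B_{k,z}=\sum_ob_{k,z}(o),\qquad
V_k=\sum_z\norm{B_{k,z}}.
\]
We have $\sum_zb_{k,z}(o)=A_a(o)$ for each $k$. As $\Phi$ is independent of the inputs, the vulnerability of $\XT$ given $O'$ and $a$ is $V'=\sum_z\norm{\sum_kp(k)B_{k,z}}$.

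\ourparagraph{Case $\alpha>1$}
Let $J$ range over all intervals of length $R$. For each $k$, the first inequality of \eqref{eq:norms} gives
\[
v_a(U_R)=\frac1R\sum_J\Big\lVert\sum_{o\in J}A_a(o)\Big\rVert
\le\frac1R\sum_z\sum_J\Big\lVert\sum_{o\in J}b_{k,z}(o)\Big\rVert .
\]
Fix $z$, and let $J_0$ be an interval of length $R$ that contains the support of $b_{k,z}$. The intervals $J$ that meet $J_0$ are $J_0$ itself and the $R-1$ pairs $\{J_0+j,\ J_0+j-R\}$ with $1\le j<R$. The interval $J_0$ contributes $\norm{B_{k,z}}$ to the inner sum. Each pair splits $J_0$ into two parts, so it contributes at most $2^\theta\norm{B_{k,z}}$ by the third inequality of \eqref{eq:norms}. Therefore
\begin{equation}\label{eq:step1}
v_a(U_R)\le C\,V_k,\qquad\text{where } C=\frac{1+(R-1)2^\theta}{R}.
\end{equation}
Using the second inequality of \eqref{eq:norms}, then the first, and then \eqref{eq:step1}, we obtain
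\begin{equation}\label{eq:step2}
V'\ge\sum_z\norm{\vv{p(k)\norm{B_{k,z}}}_k}\ge\norm{\vv{p(k)V_k}_k}\ge\norm{\vv{p(k)}_k}\,\frac{v_a(U_R)}{C}.
\end{equation}
Applying the decreasing function $-\theta^{-1}\log$ gives \eqref{eq:main}.

\ourparagraph{Case $\alpha<1$}
The inequalities in \eqref{eq:norms} are reversed, and hence so are those in \eqref{eq:step1} and \eqref{eq:step2}. The function $-\theta^{-1}\log$ is now increasing, so \eqref{eq:main} follows again.

\ourparagraph{Equality}
Label the values of $K$ by $\llrr{0}{M-1}$ and take $\Phi=K$. Let $\XT=(X,Y)$ be uniform on $\llrr{0}{M-1}\times\{0,1\}$, and let
\[
O=2RX+(R-1)Y,\qquad h(o,\phi)=\big(\lfloor o/(2R)\rfloor+\phi\big)\bmod M .
\]
Since $O'$ and $K$ determine $X$, this approximation is $(R,K)$-close. Given $O'$, the distribution of $X$ is a permutation of that of $K$, and $Y$ is an independent uniform bit. The left side of \eqref{eq:main} is thus $\HH_\alpha(K)+1$. With additive noise $U_R$, the output always determines $X$. It leaves $Y$ uniform with probability $1/R$, and determines $Y$ otherwise. The resulting entropy is $-\theta^{-1}\log(1-1/R+2^{-\theta}/R)=1-c_\alpha(1/R)$, as required.
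\end{proof}

For $R=1$ and $K=\Phi$, inequality \eqref{eq:main} reads $\awae{f',\pi}(a)\le\awae f(a)+\HH_\alpha(\Phi)$, which is Theorem 2 of \cite{ah18}. At the other extreme, $R=N$ and $K$ constant, the entropy term disappears.

\begin{corollary}\label{cor:onebit}
Let $\alpha\in\,]0,\infty]$. Every approximation $f'$ of distortion at most $\Delta$, close or not, satisfies
\[
\forall a\in\DA\colon\quad\awae{f',\pi}(a)\le\awae{f^+,U_I}(a)+c_\alpha(1/N).
\]
In particular, $0\le\omega_{\alpha,g}-\obj_{\alpha,g}(U_I)\le c_\alpha(1/N)<1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:bound}, and note that $U_I$ is a translate of $U_N$ and belongs to $\Omega(I)$.
\end{proof}

The constant is $1-1/N$ for Shannon entropy and $\log(2-1/N)$ for min-entropy. The next example shows that one bit cannot be replaced by a smaller absolute constant, even against additive noise.

\begin{example}
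Let the target hold a uniform bit $y$, let the spectator's input $z$ be uniform on $\llrr1L$, and let $f(x,y,z)=2\Delta(2z+y)$ and $g=\id$. Apart from the two extreme outputs, noise $\pm\Delta$ leaves $y$ uniform under any symmetric $\pi\in\Omega(I)$, and any other noise value reveals $y$. As $L\to\infty$, the objective therefore tends to $1$ for $\pi=\{-\Delta\colon\frac12,\ \Delta\colon\frac12\}$ and to $1-c_\alpha(2/N)$ for $\pi=U_I$. The difference $c_\alpha(2/N)$ tends to $1$ as $\Delta$ grows.
\end{example}

Our algorithm uses the intermediate resolutions, in the following form.

\begin{corollary}\label{cor:local}
Let $\alpha>1$, let $\pi\in\Omega(I)$, and let $J$ be an interval of length $R$ with $\pi(J)>0$. Then $v_a(U_R)\le2v_a(\pi)/\pi(J)$ for all $a$.
\end{corollary}

\begin{proof}
Let $\pi'$ be $\pi$ conditioned on $J$. Additive noise $\pi'$ is $(R,K)$-close for constant $K$, so Theorem~\ref{thm:bound} gives $v_a(U_R)\le2^\theta v_a(\pi')$. Now use $\theta\le1$, $\pi'\le\pi/\pi(J)$ and the monotonicity of $v_a$.
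\end{proof}

\section{Optimal Trade-Off Between Accuracy and Privacy}\label{sec:optimal}

We now ask how much of the last bit can be recovered efficiently. For $\alpha<1$, each $v_a$ is concave and $-1/\theta>0$, so $\obj_{\alpha,g}$ is concave. The same then holds in the limit $\alpha=1$. These orders lead to ordinary convex programs, and we concentrate on the others.

\begin{assumption}
In this section, $\alpha$ is a fixed rational greater than $1$, or $\infty$. An instance consists of the tables of $f$, of $g$ and of the priors, with rational entries in binary, together with $\Delta$. As the problem has $2\Delta+1$ unknowns, $\Delta$ is written in unary. We write $\sz$ for the length of the instance.
\end{assumption}

Since $\obj_{\alpha,g}=-F/(\theta\ln2)$, where
\[
F(\pi)=\sum_ap(a)\ln v_a(\pi),
\]
our task is to minimise $F$ over $\Omega(I)$. If $\XA$ is constant, as in the optimisation examples of \cite{ah18}, it suffices to minimise one convex function $v_a$. The difficulty comes from the sum of many logarithms.

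\subsection{Computing Globally Near-Optimal Virtual Distributions}

We need two lemmas. The first minimises a weighted sum of the $v_a$ and certifies the result by linear functions. Call a non-negative vector $\ell$ indexed by $I$ a \emph{minorant} of $v_a$ if $\ell\cdot\sigma\le v_a(\sigma)$ for all $\sigma\in\Omega(I)$.

\begin{lemma}\label{lem:oracle}
Let $\lambda_a\ge0$ be rationals, and let $k$ and $\Lambda\ge\sum_a\lambda_av_a(U_1)$ be positive integers. In deterministic time polynomial in $\sz$, $k$, $\Lambda$ and the bit length of the $\lambda_a$, one can compute a rational $\rho\in\Omega(I)$ and rational minorants $\ell_a$ of the $v_a$ such that
\begin{equation}\label{eq:oracle}
\forall\sigma\in\Omega(I)\colon\quad\sum_a\lambda_av_a(\rho)\le\sum_a\lambda_a\,\ell_a\cdot\sigma+\frac1k .
\end{equation}
The bit length of the $\ell_a$ is polynomial in $\sz$, $k$ and $\Lambda$ alone.
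\end{lemma}

\begin{proof}
Let $\gamma=1/(3k\Lambda)$. We first compute, for a given rational $\sigma\in\Omega(I)$, a minorant $\ell$ of $v_a$ with $\ell\cdot\sigma\ge(1-\gamma)v_a(\sigma)$. For each $y$ with $z_y=(A_a*\sigma)(y)\ne0$, let $e_y^*=\vv{(z_y(w)/\norm{z_y})^{\alpha-1}}_w$. If $\alpha=\infty$, let $e^*_y$ be the indicator of one largest coordinate of $z_y$ instead. By H\"older's inequality, $e^*_y\cdot z\le\norm z$ for all $z$, with equality at $z_y$. Compute a vector $e_y$ with $0\le e_y\le e_y^*$ whose coordinates are within $\gamma/|\cW|$ of those of $e^*_y$ and have $O(\log(|\cW|/\gamma))$ binary digits. Then $e_y\cdot z_y\ge(1-\gamma)\norm{z_y}$, and $\ell(s)=\sum_ye_y\cdot A_a(y-s)$ is as required.

Next we use multiplicative weights \cite[Theorem 2.1]{ahk}: if $\gamma\le1/2$, $\sigma_1=U_I$, and $\sigma_{i+1}(s)$ is proportional to $\sigma_i(s)(1-\gamma d_i(s))$ for arbitrary $d_i\in[0,1]^I$, then
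\[
\forall\sigma\in\Omega(I)\colon\quad
\frac1n\sum_{i\le n}d_i\cdot\sigma_i\le\frac1n\sum_{i\le n}d_i\cdot\sigma+\gamma+\frac{\ln N}{\gamma n}.
\]
Take $n=N/\gamma^2$ and $d_i=\Lambda^{-1}\sum_a\lambda_a\ell_a^i$, where $\ell^i_a$ is the minorant computed at $\sigma_i$. By \eqref{eq:conv}, $\sum_a\lambda_av_a\le\Lambda$ on $\Omega(I)$, so $d_i\in[0,1]^I$. Let $\rho$ and $\ell_a$ be the averages of the $\sigma_i$ and of the $\ell^i_a$. By convexity,
\[
\sum_a\lambda_av_a(\rho)\le\frac1n\sum_i\sum_a\lambda_av_a(\sigma_i)
\le\frac\Lambda n\sum_id_i\cdot\sigma_i+\gamma\Lambda
\le\sum_a\lambda_a\,\ell_a\cdot\sigma+3\gamma\Lambda .
\]
All the $\ell_a^i$ have a common denominator of polynomial length that does not depend on the $\lambda_a$ or the $\sigma_i$. The bounds on time and bit length follow.
\end{proof}

The weights $\lambda_a$ will come from the inequality $\ln v\le v/u-1+\ln u$, which is tight for $u=v$. The second lemma shows that a truncated running mean chooses $u$ almost as well as any fixed value.

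\begin{lemma}\label{lem:regret}
Let $B\ge1$ and $x_1,\dots,x_T\in[0,1]$. Define
\begin{equation}\label{eq:update}
u_1=\frac1B,\qquad u_{t+1}=\max\Big\{\frac1B,\ u_t+\frac{x_t-u_t}{t+2B}\Big\}.
\end{equation}
Then $u_t\in[1/B,1]$ for all $t$, and for all $m\in[1/B,1]$,
\[
\sum_{t\le T}\Big(\frac{x_t}{u_t}-1+\ln u_t\Big)\le\sum_{t\le T}\Big(\frac{x_t}{m}-1+\ln m\Big)+4B\ln(B+T).
\]
\end{lemma}

\begin{proof}
The first claim is immediate by induction. Let $\gamma_t=1/(t+2B)$, $r_t=x_t/u_t\in[0,B]$ and $z_t=r_t-1$. The second argument of the maximum is $\bar u_t=u_t(1+\gamma_tz_t)$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
\begin{equation}\label{eq:logstep}
\ln(u_{t+1}/u_t)\ge\ln(\bar u_t/u_t)\ge\gamma_tz_t-\gamma_t^2z_t^2 .
\end{equation}
The function $D(u)=u/m-1-\ln(u/m)$ is non-negative and decreases on $]0,m]$. As $m\ge1/B$, we get
\[
D(u_{t+1})\le D(\bar u_t)\le D(u_t)+\gamma_t(x_t-u_t)/m-\gamma_tz_t+\gamma_t^2z_t^2 .
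\]
Divide by $\gamma_t$ and substitute $u_t/m=D(u_t)+1+\ln(u_t/m)$. This gives
\[
z_t+\ln(u_t/m)-(x_t/m-1)\le(t-1+2B)D(u_t)-(t+2B)D(u_{t+1})+\gamma_tz_t^2 .
\]
When we sum over $t$, the terms in $D$ telescope to at most $2B\,D(u_1)\le2B\ln B$.

It remains to bound $\sum_t\gamma_tz_t^2$. Let $G=\sum_t\gamma_t\le\ln(1+T/B)$. We have $z_t^2\le Br_t+1$, and so $\gamma_tz_t^2\le(r_t+1)/2$. Thus \eqref{eq:logstep} gives $\ln(u_{t+1}/u_t)\ge\gamma_t(r_t-3)/2$. Summing and using $u_{T+1}/u_1\le B$, we find $\sum_t\gamma_tr_t\le2\ln B+3G$. Hence
\[
\sum_t\gamma_tz_t^2\le B(2\ln B+3G)+G\le2B\ln B+4BG .
\]
The two contributions add up to at most $4B(\ln B+G)\le4B\ln(B+T)$.
\end{proof}

We can now state the algorithm.

\begin{method}\label{met:ptas}
Given a rational $\epsilon\in\,]0,1]$, let $k=\lceil8/(\theta\epsilon)\rceil$, $B=4k$ and $T=70k^2\lceil\log k\rceil$. For each $R\in\llrr1N$, compute rationals $b_a$ with $v_a(U_R)\le b_a\le2v_a(U_R)$. Then, for each sequence $J_1,\dots,J_T$ of intervals of length $R$ contained in $I$, set $u_{a,1}=1/B$ for all $a$ and perform the following steps for $t=1,\dots,T$:
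\begin{enumerate}
\item Apply Lemma~\ref{lem:oracle} with $\lambda_a=p(a)/(b_au_{a,t})$ and $\Lambda=NB$. Call its results $\rho_t$ and $\ell_{a,t}$, and record $\rho_t$ as a candidate.
\item For each $a$, let $x_{a,t}=\ell_{a,t}\cdot U_{J_t}/b_a$, and compute $u_{a,t+1}$ by \eqref{eq:update}.
\end{enumerate}
Evaluate $F$ to within $1/(2k)$ at all candidates, and return a candidate with the least computed value.
\end{method}

\begin{theorem}\label{thm:ptas}
On every instance, Method~\ref{met:ptas} returns $\rho\in\Omega(I)$ with
\[
\obj_{\alpha,g}(\rho)\ge\omega_{\alpha,g}-\epsilon .
\]
It is deterministic and runs in time $N^{O((\theta\epsilon)^{-2}\log(2/(\theta\epsilon)))}\cdot\poly(\sz)$.
\end{theorem}

\begin{proof}
Since $U_1\le R\,U_R$, we have $v_a(U_1)\le Nb_a$, so $\Lambda=NB$ is admissible in step 1. In step 2 we have $0\le\ell_{a,t}\cdot U_{J_t}\le v_a(U_R)\le b_a$, so $x_{a,t}\in[0,1]$. There are at most $N^{T+1}$ runs. Each takes time polynomial in $\sz$ and $k$, because each update adds only polynomially many bits to $u_{a,t}$. As $N\ge3$, this gives the stated running time.

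Let $\pi$ minimise $F$. We show that some candidate has $F$-value at most $F(\pi)+4/k$.

\ourparagraph{Choice of the resolution}
Let $q$ be the least integer with $\pi(\llrr{-\Delta}{q})\ge1-1/k$, and let $R=\Delta-q+1$. By minimality, the interval $\llrr q\Delta$, of length $R$, has probability greater than $1/k$. Corollary~\ref{cor:local} gives $b_a\le4k\,v_a(\pi)$ for all $a$ simultaneously. Therefore
\[
m_a:=\min\Big\{1,\ \frac{v_a(\pi)}{(1-1/k)\,b_a}\Big\}\in[1/B,1].
\]

\ourparagraph{Choice of the intervals}
Let $\nu$ be $\pi$ conditioned on $\llrr{-\Delta}q$. Draw $s_1,\dots,s_T$ independently from $\nu$, and let $J_t=\llrr{s_t}{s_t+R-1}$. These intervals lie in $I$, so every outcome is one of the runs of the method. The expectation of $U_{J_t}$ is $\nu*U_R$. By \eqref{eq:conv} and monotonicity,
\[
v_a(\nu*U_R)\le v_a(\nu)\le\frac{v_a(\pi)}{1-1/k}.
\]
The minorant $\ell_{a,t}$ depends only on $J_1,\dots,J_{t-1}$. Hence $\mathbb E[x_{a,t}]\le v_a(\nu*U_R)/b_a$. Together with $x_{a,t}\le1$, this yields
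\begin{equation}\label{eq:mean}
\mathbb E[x_{a,t}]\le m_a .
\end{equation}

\ourparagraph{Quality of the candidates}
Apply $\ln v\le v/u-1+\ln u$ with $v=v_a(\rho_t)$ and $u=b_au_{a,t}$, and then \eqref{eq:oracle} with $\sigma=U_{J_t}$:
\[
F(\rho_t)\le\frac1k+\sum_ap(a)\Big(\frac{x_{a,t}}{u_{a,t}}-1+\ln u_{a,t}+\ln b_a\Big).
\]
Average over $t$, apply Lemma~\ref{lem:regret} to each $a$ with $m=m_a$, and take expectations using \eqref{eq:mean}:
\[
\mathbb E\Big[\frac1T\sum_tF(\rho_t)\Big]\le\frac1k+\sum_ap(a)\ln(b_am_a)+\frac{4B\ln(B+T)}T .
\]
The middle term is at most $F(\pi)-\ln(1-1/k)\le F(\pi)+2/k$. As $k\ge8$, we have $B+T\le71k^3\le k^6$, so the last term is at most $96\ln2/(70k)<1/k$. Some candidate therefore has $F$-value at most $F(\pi)+4/k$.

The returned candidate $\rho$ then satisfies $F(\rho)\le F(\pi)+5/k\le F(\pi)+\theta\epsilon\ln2$, which is the claim.
\end{proof}

\subsection{Limits on Computing Optimal Virtual Distributions}

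The running time in Theorem~\ref{thm:ptas} is not polynomial in $1/\epsilon$. We show that this cannot be avoided. The obstacle for a reduction is that every $v_a$ is invariant under translations, so that it cannot directly refer to a given coordinate of $\pi$. Both of our reductions use the endpoints of $I$ to break this symmetry.

We describe instances as follows. A \emph{table} is a family $(C_w)_{w\in\cW}$ of functions $\Z\to\N$, called rows, each of total mass $S$. A list of tables with the same $\cW$ and $S$ defines a three-party instance with $g=\id$ and uniform priors. The attacker's input $a$ selects a table from the list, the target holds $w\in\cW$, the spectator's input ranges over $\llrr1S$, and $f(a,w,\cdot)$ takes each value $o$ exactly $C_w(o)$ times. By \eqref{eq:v},
\begin{equation}\label{eq:table}
v_a(\pi)=\frac1{|\cW|\,S}\sum_y\norm{\vv{(C_w*\pi)(y)}_w}.
\end{equation}
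A point of a table is \emph{isolated} if it is at distance more than $2\Delta$ from all other points used by that table.

\begin{theorem}\label{thm:np}
For each $\alpha$ there is a constant $d$ such that approximating $\omega_{\alpha,\id}$ to within $\sz^{-d}$ is NP-hard. This holds even for three parties with uniform priors and a target who holds a single bit. Hence, unless $\mathrm P=\mathrm{NP}$, no algorithm solves $\OP_{\alpha,\id}(\Delta)$ with accuracy $\epsilon$ in time $\poly(\sz,1/\epsilon)$.
\end{theorem}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite{schaefer}: given three-element subsets of $\llrr1n$, called clauses, decide whether some $x\in\{0,1\}^n$ has sum $1$ on every clause.

For $u,u'\ge0$ let $\psi(u,u')=u+u'-\norm{(u,u')}$. This function is symmetric and $1$-Lipschitz in each argument. With $\kappa=2-2^{1/\alpha}\in\,]0,1]$, it satisfies
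\begin{equation}\label{eq:psi}
0\le\psi(u,u')\le\min(u,u'),\qquad\psi(u,u)=\kappa u,\qquad
u'-\psi(u,u')\le u'(u'/u)^{\alpha-1}\ \text{ if }u'<u .
\end{equation}
The last bound follows from $(1+r^\alpha)^{1/\alpha}\le1+r^\alpha$. For $\alpha=\infty$, both of its sides are $0$.

\ourparagraph{Encoding}
Let $m=2n$, let $r_i=2m(m^2+i^2)+i$ for $i\in\llrr1m$, and set $\Delta=r_m$ and $P=\{\pm r_i\mid i\in\llrr1m\}$. The only two points of $P$ at distance $2r_i$ are $r_i$ and $-r_i$. Indeed, points of equal sign are less than $4m^3$ apart. Moreover, $r_j+r_l=2r_i$ implies $j+l=2i$ by reduction modulo $2m$, then $j^2+l^2=2i^2$, and so $j=l=i$.

Consider the following equations on $\pi\in\Omega(I)$:
\begin{align*}
&\pi(s)=0\quad(s\in I\setminus P), &&\pi(r_i)-\pi(-r_i)=0\quad(i\le m),\\
&m\big(\pi(r_i)+\pi(r_{n+i})\big)-1=0\quad(i\le n), &&m\textstyle\sum_{i\in Q}\pi(r_i)-1=0\quad(Q\text{ a clause}).
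\end{align*}
Writing $1$ as $\sum_s\pi(s)$, we express their left sides as $e\cdot\pi$, where $e$ runs through a list $E$ of vectors in $\llrr{-m}m^I$. All tables will have $\cW=\{0,1\}$. They depend on integers $H$, $M$ and $S\ge2M+2mN$, chosen below.

\ourparagraph{Tables that enforce the equations}
For $e\in E$, define a table by
\[
C_0(-s)=m+e(s),\quad C_1(-s)=m-e(s)\quad(s\in I),\qquad C_0(\pm(\Delta+1))=M,
\]
and put the remaining mass of each row on an isolated point of its own. By \eqref{eq:table}, its vulnerability is $1-\Psi_e/(2S)$, where
\[
\Psi_e=\sum_{|y|\le2\Delta}\psi\big((C_0*\pi)(y),(C_1*\pi)(y)\big)\in[0,2mN].
\]
Define a second table in the same way from $-e$. Let $z=e\cdot\pi$. In both tables, the term $y=0$ equals $\psi(m+z,m-z)$. Every other term is at most its second argument, and these second arguments sum to $2mN-2m$ over the two tables. With $\Psi^*=2mN-2m+2\kappa m$, it follows that
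\begin{equation}\label{eq:deflow}
D_e:=\Psi^*-\Psi_e-\Psi_{-e}\ge2\norm{(m+z,m-z)}-2\norm{(m,m)}\ge c\,z^2/m
\end{equation}
for a constant $c>0$ that depends only on $\alpha$. The last step holds because $r\mapsto\norm{(1+r,1-r)}$ is even and convex on $[-1,1]$, and either has a positive second derivative at $0$ or equals $1+|r|$.

Conversely, suppose that $\pi\ge\gamma/N$ on $I$, where $\gamma M>2mN$. For $0<|y|\le2\Delta$, the masses $M$ make the first argument of $\psi$ at least $\gamma M/N$, while the second is at most $2m$. By \eqref{eq:psi} and the triangle inequality,
\begin{equation}\label{eq:defup}
D_e\le4|z|+2mN\Big(\frac{2mN}{\gamma M}\Big)^{\alpha-1}.
\end{equation}

\ourparagraph{Tables that reward integrality}
For $i\in\llrr1m$, take the table with $C_0(0)=C_1(2r_i)=S$. Its vulnerability is $1-\Psi_i/2$, where $\Psi_i=\sum_{y\in I}\psi(\pi(y),\pi(y-2r_i))\in[0,1]$.

Let $\tau=\kappa/(2m)$, fix a rational $\xi\in[\tau^2/16,\tau^2/8]$, and let $\zeta=\xi/(16mN)$. Say that $\pi$ \emph{encodes} $x\in[0,1]^n$ if $|e\cdot\pi|\le\zeta$ for all $e\in E$ and $|m\pi(r_i)-x_i|\le\zeta$ for all $i\le m$, where $x_{n+i}=1-x_i$. In that case the term $y=r_i$ of $\Psi_i$ is within $2\zeta$ of $\kappa x_i/m$. Every other term involves a point outside $P$, and so is at most $\zeta$. Hence $|\Psi_i-2\tau x_i|\le2N\zeta$. The map $\Psi\mapsto\ln(1-\Psi/2)$ is $1$-Lipschitz on $[0,1]$, so
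\begin{equation}\label{eq:integral}
\Big|\sum_{i\le m}\ln(1-\Psi_i/2)-\sum_{i\le n}\ln\big(1-\tau+\tau^2x_i(1-x_i)\big)\Big|\le\frac\xi8 .
\end{equation}

\ourparagraph{The instance}
Choose, in this order,
\begin{itemize}
\item an integer $H\ge2m^2/(c\zeta^2)$;
\item a rational $\gamma\in\,]0,\zeta/m]$ with $4H|E|m\gamma\le\xi/16$;
\item an integer $M>2mN/\gamma$ such that $H|E|$ times the last term of \eqref{eq:defup} is at most $\xi/16$;
\item an integer $S\ge2M+2mN$ with $4H|E|m^2N^2/S\le\xi/8$.
\end{itemize}
Since $\alpha>1$ is fixed, $H$, $1/\gamma$, $M$ and $S$ can be taken polynomial in $n$. The list contains each integrality table once and each of the $2|E|$ equation tables $2SH$ times. The instance thus has polynomial size. Let $G(\pi)=|\DA|\,F(\pi)+H|E|\Psi^*$ and $G_0=n\ln(1-\tau)$. From $-y-y^2\le\ln(1-y)\le-y$ on $[0,1/2]$ and the choice of $S$, we get
\begin{equation}\label{eq:G}
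-\frac\xi8\le G(\pi)-\sum_{i\le m}\ln(1-\Psi_i/2)-H\sum_{e\in E}D_e\le0 .
\end{equation}

\ourparagraph{Case of a satisfiable instance}
Let $x$ be a solution, and let $\pi^x(\pm r_i)=x_i/m$ for $i\le m$. This distribution satisfies all the equations. The mixture $\pi=(1-\gamma)\pi^x+\gamma U_I$ has $|e\cdot\pi|\le m\gamma$ for all $e\in E$, and it encodes $x$. By \eqref{eq:defup}, \eqref{eq:integral} and \eqref{eq:G}, we have $G(\pi)\le G_0+\xi/4$.

\ourparagraph{Case of an unsatisfiable instance}
Let $\pi\in\Omega(I)$. If $|e\cdot\pi|>\zeta$ for some $e$, then \eqref{eq:deflow} and \eqref{eq:G} give $G(\pi)\ge-m+2m-\xi/8>0>G_0+\xi$. Otherwise $\pi$ encodes the vector $x$ with $x_i=\min(1,m\pi(r_i))$ for $i\le n$. Some $x_i$ lies in $[1/4,3/4]$: if not, rounding $x$ would give integer clause sums within $3/4+4\zeta<1$ of $1$, and hence a solution. The second sum in \eqref{eq:integral} is therefore at least $G_0+3\tau^2/16\ge G_0+\xi$. As all $D_e$ are non-negative, $G(\pi)\ge G_0+3\xi/4$.

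The two cases are separated by an explicit gap of $\xi/(2|\DA|\theta\ln2)$ in $\omega_{\alpha,\id}$, which is inverse-polynomial. The last claim of the theorem follows because the objective can be evaluated to this precision in polynomial time.
\end{proof}

Theorem~\ref{thm:np} leaves room for a running time $\beta(1/\epsilon)\poly(\sz)$ with a fast-growing function $\beta$. For min-entropy we exclude this too.

\begin{theorem}\label{thm:w1}
Let $\beta$ be any computable function. Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm solves $\OP_{\infty,\id}(\Delta)$ with accuracy $\epsilon$ in time $\beta(1/\epsilon)\poly(\sz)$. Under the Exponential Time Hypothesis, none does so in time $\beta(1/\epsilon)\,\sz^{o(\epsilon^{-1/4})}$. Both claims hold for three parties with uniform priors.
\end{theorem}

\begin{proof}
Deciding whether a graph on $\llrr1n$ has an independent set of size $k\le n$ is $\mathrm W[1]$-hard \cite{df}. Under the Exponential Time Hypothesis, it cannot be done in time $\beta(k)n^{o(k)}$ \cite{chkx}. It thus suffices to reduce this problem, in time $\poly(n)$, to approximating $\omega_{\infty,\id}$ with accuracy $\Theta(k^{-4})$. We take $\Delta=n+1$ and $L=115200\,k^4N$.

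\ourparagraph{Tables for maxima of linear functions}
Let $\eta_1,\dots,\eta_r\in[0,3]^I$ have a common denominator $d$, and suppose that $\mu(\pi):=\max_j\eta_j\cdot\pi\ge2$ on $\Omega(I)$. Take $\cW=\llrr1r\times\llrr1L$, $S=3dN$ and $C_{(j,t)}(o)=d\,\eta_j(t-o)$. Put the remaining mass of all rows on one common isolated point. Away from that point,
\[
d^{-1}(C_{(j,t)}*\pi)(y)=\sum_s\pi(s)\,\eta_j(s+t-y).
\]
For $y=t$ this is $\eta_j\cdot\pi$, so \eqref{eq:table} gives $3rLN\,v_a(\pi)\ge L\mu(\pi)$.

Call $\pi$ \emph{anchored} if $\pi(\Delta)=\pi(-\Delta)=1/3$. For $y\ne t$, one of the points $\pm\Delta+t-y$ lies outside $I$, so for anchored $\pi$ the sum above is at most $3\cdot\frac23\le\mu(\pi)$. At most $L+2N$ values of $y$ give a non-zero sum for some row, and the isolated point contributes at most $S/d\le2N\mu(\pi)$. Hence, for all $\pi$,
\begin{equation}\label{eq:emulate}
\ln\big(3rN\,v_a(\pi)\big)-\ln\mu(\pi)\ge0,
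\end{equation}
and this difference is at most $4N/L$ if $\pi$ is anchored.

\ourparagraph{The instance}
Let $\mathrm{viol}(\pi)$ be the maximum of $0$ and of the numbers
\[
\pi(i)-\tfrac1{3k}\ \ (i\text{ a vertex}),\qquad
\pi(i)+\pi(j)-\tfrac1{3k}\ \ (ij\text{ an edge}),\qquad
\pi(\llrr1n)-\tfrac13 .
\]
Let $\delta=1/(10k)$, and let $n'$ be the power of two in $\llrr{n}{2n-1}$. Let $\chi$ range over the $n'$ rows of the Sylvester--Hadamard matrix of order $n'$, restricted to the columns $\llrr1n$. The functions $2+\mathrm{viol}(\pi)$ and $\frac52(1\pm\delta\,\chi\cdot\pi)$ are all of the form $\mu$ above, with $d=12k$. Repeating vectors if necessary, we use the same $r$ for all of them. The list contains $2n'$ copies of the table for the first function, and one table for each of the $2n'$ others. By \eqref{eq:emulate}, up to an explicit additive constant, $F(\pi)$ is at least
\[
G(\pi)=\frac12\ln\Big(1+\frac{\mathrm{viol}(\pi)}2\Big)+\frac1{4n'}\sum_\chi\ln\big(1-\delta^2(\chi\cdot\pi)^2\big),
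\]
and it is at most $G(\pi)+4N/L$ for anchored $\pi$. By orthogonality of the columns, the average of $(\chi\cdot\pi)^2$ is $Q=\sum_{i=1}^n\pi(i)^2\le1$. The second term of $G$ thus lies between $-\delta^2(1+\delta^2)Q/4$ and $-\delta^2Q/4$.

\ourparagraph{Case of an independent set of size $k$}
Put mass $1/(3k)$ on each of its vertices and mass $1/3$ on each of $\pm\Delta$. This distribution is anchored and has $\mathrm{viol}=0$ and $Q=1/(9k)$. Therefore $G\le-\delta^2/(36k)$.

\ourparagraph{Case of no such set}
Let $\pi\in\Omega(I)$. If $\mathrm{viol}(\pi)\ge2\delta^2$, then $G(\pi)\ge\frac12\ln(1+\delta^2)-\delta^2(1+\delta^2)/4\ge0$. Otherwise let $x_i=3k\pi(i)/(1+6k\delta^2)$ for each vertex $i$. Then $x_i\le1$, $\sum_ix_i\le k$, and $x_i+x_j\le1$ on edges. The vertices with $x_i>1/2$ are independent, so there are at most $k-1$ of them. We have $x_i^2\le x_i/2+1/2$ on these vertices and $x_i^2\le x_i/2$ on the others, so $\sum_ix_i^2\le k-1/2$. Since $(1+\delta^2)(1+6k\delta^2)^2\le1+1/(4k)$, it follows that $9k^2(1+\delta^2)Q\le k-1/4$. In both subcases,
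\[
G(\pi)\ge-\frac{\delta^2}{36k}+\frac{\delta^2}{144k^2}=-\frac{\delta^2}{36k}+\frac1{14400k^4}.
\]
As $4N/L=1/(28800k^4)$, the minima of $F$ in the two cases are separated by an explicit gap of at least $1/(28800k^4)$.
\end{proof}

\section{Discussion and Future Works}\label{sec:discussion}

Corollary~\ref{cor:onebit} bears on several questions raised in \cite{ah18}: protecting against several entropies at once, against attackers who adapt their input to the published noise distribution, and against an unknown coalition. Uniform noise depends on none of these choices, and the corollary holds for each of them separately. It therefore meets all three aims at a cost of less than one bit, without inspecting $f$.

Theorem~\ref{thm:ptas} is a statement about complexity, and its exponent is too large for practical use. Its running time is polynomial in the table of $f$, which may be much larger than a circuit for $f$. We have not determined the best exponent: for min-entropy, our bounds leave a gap between $\epsilon^{-1/4}$ and $\epsilon^{-2}\log(1/\epsilon)$. We also do not know whether Theorem~\ref{thm:w1} extends to finite orders. Finally, our algorithm optimises additive noise only, and the approximability of the best non-additive randomisation below one bit remains to be studied.

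\section{Conclusion}\label{sec:conclusion}

We extended the entropy bound of Ah-Fat and Huth to a sharp inequality at every resolution, and deduced that uniform noise is within one bit of the best privacy available at a given distortion. The same inequality led to a polynomial-time approximation scheme for their non-convex trade-off problem, with an unconditional guarantee relative to the global optimum. The problem is convex for $\alpha\le1$. For every fixed rational or infinite order $\alpha>1$ it has such a scheme but, unless $\mathrm P=\mathrm{NP}$, no fully polynomial one.

\end{document}
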